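\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}

\begin{document}
\begin{frontmatter}

\title{Undecidability of the Exponential Stability of Two-Vertex LPV Systems with a Non-Strict Common Lyapunov Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that no algorithm decides whether a continuous-time linear system that switches arbitrarily between two rational matrices is exponentially stable. This holds in a fixed dimension, even when all convex combinations of the two matrices are Hurwitz and the identity is a non-strict Lyapunov matrix for both. Strictness at just one vertex is known to make every such pair stable. The result also holds for linear parameter-varying (LPV) systems with one rate-bounded parameter. Consequently, the degree of a common Lyapunov function has no computable bound, and stability is undecidable for switched primal-dual gradient flows of convex-concave quadratic functions.
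\end{abstract}

\end{frontmatter}

\section{Introduction}
The stability of a linear system whose matrix moves arbitrarily in a polytope is a basic problem of robust and switched control (see, e.g., \cite{liberzon1999,shorten2007}). Such linear parameter-varying (LPV) systems also describe optimization algorithms, among them the augmented primal-dual gradient flow (\cite{qu2019,li2026}). There the squared norm of the error never increases, but it need not decrease strictly. \cite{li2026} showed that, for two Hurwitz matrices, a Lyapunov matrix that is strict for one and non-strict for the other can be modified to be strict for both. They also argued for analytical conditions that guarantee a certificate before any numerical search is made. The case left over is that of a Lyapunov matrix that is non-strict at both vertices.

Sufficient conditions for this case were obtained in \cite{serres2011} and \cite{balde2016}, and the latter reformulated stability as an observability property of a bilinear system. For general pairs, an exact criterion is available in the plane (\cite{balde2009}). In any dimension, a stable system has a common polynomial Lyapunov function, whose degree cannot be bounded in terms of the dimension (\cite{molchanov1989,mason2006}). A search over all degrees therefore confirms every stable system, but it does not terminate on the others.

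It is natural to ask whether some other test always terminates. The continuous-time problem is NP-hard when the number of matrices is part of the input (\cite{gurvits2009}). In discrete time, \cite{blondel2000} proved that the boundedness of all products of two matrices is undecidable, as is the question whether their joint spectral radius is at most one. These results do not cover exponential stability, see \cite{jungers2009}. Asymptotic stability is known to be undecidable for certain nonlinear classes, such as saturated linear systems (\cite{blondel2001}). To our knowledge, the decidability of exponential stability for continuous-time switched linear systems has been open, with no restriction on the dimension or the number of matrices.

In this work, we show that the problem is undecidable, already for two matrices of a fixed size and in the case left over by \cite{li2026}. We use constant damping to confine every non-decaying solution to a prescribed algebraic set. This set forces one scalar signal to follow the computation of a Turing machine. Several ingredients are borrowed. Stacks are encoded by real numbers as in \cite{moore1990}, and the immortality problem is used as in \cite{blondel2001}. We also use the tensor lift of \cite{brockett1973}, a genericity argument in the spirit of \cite{takens1981}, and the lossless routing of energy familiar from port-based control (\cite{duindam2004}).

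Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:app} draws consequences for Lyapunov functions and primal-dual flows. Section~\ref{sec:example} works out a small example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries \& Main Results}\label{sec:main}
\subsection{Notation}
We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms on $\mathbb{R}^n$ or $\mathbb{C}^n$. The transpose $v^\top$ involves no conjugation, and $v^{\otimes d}$ is the $d$-fold Kronecker power. A \textit{form} is a homogeneous polynomial of positive degree. A matrix or polynomial is \textit{rational} if its entries or coefficients lie in $\mathbb{Q}$.

We use the following standard facts on constructible subsets of $\mathbb{C}^n$ (\cite{mumford1976}). Their images under polynomial maps are constructible and of no larger dimension. Their dimension is at most that of the image plus the largest dimension of a fiber. A constructible set that is closed in the Euclidean topology is algebraic.

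\subsection{Non-strict common Lyapunov matrix}
Given $A_{(1)},A_{(2)}\in\mathbb{R}^{n\times n}$, consider
\begin{align}\label{eq:lpv}
\dot x=A_{\theta(t)}x,\qquad A_\theta:=\theta A_{(1)}+(1-\theta)A_{(2)},
\end{align}
where $\theta:[0,\infty)\to[0,1]$ is measurable. The pair is \textit{stable} if there are $M,\alpha>0$ such that $\|x(t)\|\le Me^{-\alpha t}\|x(0)\|$ for all $\theta(\cdot)$, all solutions and all $t\ge0$. We call the pair \textit{admissible} if it is rational and
\begin{enumerate}[label=\arabic*)]
\item $A_\theta$ is Hurwitz for every $\theta\in[0,1]$;
\item $A_{(1)}+A_{(1)}^\top=A_{(2)}+A_{(2)}^\top\preceq0$.
\end{enumerate}
Both conditions can be checked by an algorithm. Our main result is the following.

\begin{thm}\label{thm:main}
There is an integer $n$ such that no algorithm decides whether a given admissible pair of $n\times n$ matrices is stable. This remains true if $\theta(\cdot)$ is restricted to piecewise constant signals with values in $\{0,1\}$, or to signals with Lipschitz constant at most one.
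\end{thm}

The proof occupies the rest of this section. Proposition~\ref{prop:machine} gives an undecidable problem about bounded sequences subject to linear relations. Proposition~\ref{prop:sim} converts that problem into the stability of \eqref{eq:lpv}.

A solution is called \textit{lossless} if its norm is constant and nonzero on $[0,\infty)$. The next lemma is known (see \cite{balde2016}), and we include its short proof.

\begin{lem}\label{lem:lossless}
Under condition 2), the pair is stable if and only if no $\theta(\cdot)$ admits a lossless solution.
\end{lem}
\begin{pf}
A lossless solution clearly excludes stability. If, for some integer $T\ge2$, all transition matrices over $[0,T]$ have norm at most $1-1/T$, then the pair is stable. Otherwise, for each $T$ there are $\theta_T$ and a solution $x_T$ with $1-1/T\le\|x_T\|\le1$ on $[0,T]$. Along a subsequence, $\theta_T$ converges weakly-$*$ in $L^\infty$ and $x_T$ converges locally uniformly. The integral form of \eqref{eq:lpv} passes to the limit and gives a lossless solution.
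\end{pf}

Piecewise constant $\{0,1\}$-valued signals are weakly-$*$ dense among all signals. By the same passage to the limit, they define the same notion of stability.

\subsection{Linear automata}
Let $k\ge3$, and let $\pi:\mathbb{C}^k\to\mathbb{C}^3$ select the first three coordinates. A \textit{linear automaton} of dimension $k$ is a finite set of \textit{edges} $e$. Each edge consists of two rational $k\times k_e$ matrices $F_e,G_e$ of full column rank with $\pi F_e=\pi G_e$. A \textit{run} is an infinite sequence $(\zeta_j)_{j\ge0}$ such that
\begin{align*}
\zeta_j=F_{e_j}p_j,\qquad \zeta_{j+1}=G_{e_j}p_j
\end{align*}
for some edges $e_j$ and vectors $p_j$. Its \textit{label} is the constant vector $\pi\zeta_j$, and its \textit{size} is $\sup_j\|\zeta_j\|_\infty$. Runs are real unless stated otherwise.

A Turing machine with a two-sided infinite tape is \textit{immortal} if it runs forever from some configuration, where both the state and the entire tape content are arbitrary.

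\begin{lem}[\cite{hooper1966}]\label{lem:hooper}
No algorithm decides whether a given Turing machine is immortal.
\end{lem}

\begin{prop}\label{prop:machine}
For every integer $\Gamma\ge1$, there are a linear automaton of dimension $8$ and a computable map from Turing machines $\mathcal{M}$ to pairs $(z,h)\in\mathbb{Q}^2$ such that:
\begin{enumerate}[label=\alph*)]
\item if $\mathcal{M}$ is immortal, there is a run with label $(1,z,h)$ and size at most $1$;
\item if there is a run with label $(1,z,h)$ and size at most $\Gamma$, then $\mathcal{M}$ is immortal.
\end{enumerate}
\end{prop}
\begin{pf}
\textit{The program.} Code the states and symbols of $\mathcal{M}$ by distinct words of equal length over $\{1,2\}$. A configuration is stored in two infinite stacks. The left stack holds the state, followed by the symbols to the left of the head. The right stack holds the scanned symbol and those to its right.

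Each transition $(\sigma,\alpha)\mapsto(\sigma',\alpha')$ of state and symbol gives \textit{rules} as follows.
\begin{itemize}
\item For a right move: pop $\sigma$ on the left, pop $\alpha$ on the right, and push $\alpha'$ and then $\sigma'$ on the left.
\item For a left move, and each symbol $\beta$: pop $\sigma$ and $\beta$ on the left, pop $\alpha$ on the right, push $\alpha'$ and then $\beta$ on the right, and push $\sigma'$ on the left.
\end{itemize}
A rule is a word in eight instructions, namely to push or pop the letter $1$ or $2$ on either stack. A pop is \textit{legal} if the letter it names is on top. Number the instructions $1,\dots,8$, and list all rules in the word
\[
\mathcal{R}=9\,R_1\,9\,R_2\,9\cdots9\,R_m\,9 .
\]
Let $\delta=1/(100\Gamma)$. Give a finite or infinite word $\ell_0\ell_1\cdots$ over $\{1,\dots,9\}$ the value $\sum_i\delta^i\ell_i/10\in[0,1]$. Let $z$ be the value of $\mathcal{R}$, and let $h$ be the reciprocal of its length. For letters $\ell,\ell'$ and $|a|,|a'|\le\Gamma$, we have
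\begin{align}\label{eq:digit}
\tfrac{\ell}{10}+\delta a=\tfrac{\ell'}{10}+\delta a'\ \Longrightarrow\ \ell=\ell',\ a=a'.
\end{align}

\textit{The automaton.} Its coordinates are $(w,z,h,q,\tau,g,a,b)$. Here $\tau$ is a counter, $g$ holds the unread part of the program, and $a,b$ hold the two stacks. \textit{Mode} $i\in\{0,1,2\}$ means $q=iw/2$. With primes denoting new values, pushing $\ell$ on $a$ means $a'=\ell w/10+\delta a$, and popping $\ell$ means $a=\ell w/10+\delta a'$. The same applies to $b$ and $g$.

A \textit{reading edge} pops a letter $\ell$ from $g$, sets $\tau'=\tau+h$, and does one of the following:
\begin{itemize}
\item stays in mode $0$, or stays in mode $2$, for any $\ell$;
\item passes from mode $0$ to $1$, or from $1$ to $2$, if $\ell=9$;
\item stays in mode $1$ and executes instruction $\ell$, if $\ell\le8$.
\end{itemize}
The \textit{reloading edge} leads from mode $2$ with $\tau=w$, $g=0$ to mode $0$ with $\tau'=0$, $g'=z$. Coordinates not mentioned are unchanged. Each edge is a rational linear bijection between subspaces of $\mathbb{R}^8$ that preserves $(w,z,h)$. We have thus defined a linear automaton, and it does not depend on $\mathcal{M}$.

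\textit{Proof of a).} Start in mode $0$ with $w=1$, $\tau=0$, $g=z$, and with $a,b$ the values of the stacks of an immortal configuration. In each pass through $\mathcal{R}$, execute the applicable rule and then reload. All coordinates remain in $[0,1]$.

\textit{Proof of b).} Each reading edge increases $\tau$ by $h>0$, so the run reloads infinitely often. Discard everything up to the first reloading. Between two reloadings there are exactly $1/h$ readings, and by \eqref{eq:digit} they spell $\mathcal{R}$. Exactly one rule is therefore executed in each pass.

On each stack, match pushes with later pops like brackets. We claim that a matched push and pop name the same letter, and that the pop restores the value held before the push. By induction on the nesting, the operations between them leave the value unchanged, so the claim follows from \eqref{eq:digit}.

Take the letters of the unmatched pops, in order, as the initial content of that stack. If they are finite in number, continue with arbitrary symbol codes. Then all pops are legal. Rules move whole code words, and only the first pop of a state is unmatched. Hence the initial stacks encode a configuration, from which $\mathcal{M}$ never halts.
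\end{pf}

\subsection{Algebraic constraints from damping}
Constant damping confines lossless solutions to a linear subspace. After a tensor lift it can also impose polynomial equations, although the lifted state need not be a tensor power. The reason is Macaulay's theorem (see \cite{lazard1983}): if forms of degree at most $\Delta$ in $N$ variables have no common zero in $\mathbb{C}^N\setminus\{0\}$, then the ideal they generate contains every form of degree at least $N(\Delta-1)+1$.

\begin{lem}\label{lem:lift}
Let $S_{(1)},S_{(2)}$ be rational skew-symmetric $N\times N$ matrices, and let $f_1,\dots,f_m$ be rational forms of degree at most $\Delta$. One can compute a rational pair $A_{(1)},A_{(2)}$ of size $N^{N\Delta}$, satisfying condition 2), with the following property. For each $\theta(\cdot)$, system \eqref{eq:lpv} has a lossless solution if and only if
\begin{align}\label{eq:constrained}
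\dot v=S_{\theta(t)}v,\qquad f_i(v(t))=0\quad\text{for all } i \text{ and } t\ge0
\end{align}
has a nonzero complex solution.
\end{lem}
\begin{pf}
Let $d=N\Delta$, and let $\Pi$ be the orthogonal projection of $(\mathbb{R}^N)^{\otimes d}$ onto the symmetric tensors, which is rational. Choose a rational matrix $C$ such that $Cv^{\otimes d}$ lists the products of each $f_i(v)$ with all monomials of degree $d-\deg f_i$. For $j=1,2$, define
\begin{align*}
K_{(j)}&=\sum_{l=1}^d I^{\otimes(l-1)}\otimes S_{(j)}\otimes I^{\otimes(d-l)},\\
A_{(j)}&=K_{(j)}-C^\top C-(I-\Pi).
\end{align*}
Since $K_{(j)}$ is skew-symmetric, condition 2) holds. The lossless solutions are exactly the nonzero solutions of $\dot x=K_\theta x$ that satisfy $Cx=0$ and $\Pi x=x$ at all times.

If $v\ne0$ solves \eqref{eq:constrained}, then the real or the imaginary part of $v^{\otimes d}$ is lossless.

Conversely, let $x$ be lossless. Since $x(0)$ is symmetric, it is a finite sum $\sum_l\beta_lv_l^{\otimes d}$. Then $\Lambda(f)=\sum_l\beta_lf(v_l)$ is a nonzero linear functional on the forms of degree $d$. If $U(t)$ is the transition matrix of $\dot v=S_\theta v$, we have $x(t)=\sum_l\beta_l(U(t)v_l)^{\otimes d}$.

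Composition with $U(t)$ is a bijection on the homogeneous polynomials of each degree. Thus $Cx(t)=0$ says that $\Lambda$ vanishes on all multiples of $f_i\circ U(t)$ of degree $d$. The ideal generated by all $f_i\circ U(t)$, $t\ge0$, therefore misses a form of degree $d$. By Macaulay's theorem, its generators have a common zero $v(0)\ne0$, and $U(t)v(0)$ solves \eqref{eq:constrained}.
\end{pf}

\subsection{Runs as scalar signals}
Only one parameter is available in \eqref{eq:lpv}, so we store a run in the derivatives of a single function. Fix a linear automaton of dimension $k$, and let $r=8k+4$. For a scalar function $y$, write
\[
Jy=(y,y',\dots,y^{(r-1)})^\top,
\]
with rows numbered $0,\dots,r-1$. For a row vector of functions, $J$ acts on each entry and gives a matrix. Let $\iota:\mathbb{C}^k\to\mathbb{C}^r$ place a vector in rows $k,\dots,2k-1$ and zeros elsewhere.

For each edge $e$, let $H_e$ be the unique row of $k_e$ polynomials of degree at most $2r+1$ such that
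\begin{gather*}
JH_e(0)=\iota F_e,\qquad JH_e(1)=\iota G_e,\\
H_e^{(r)}(0)=H_e^{(r)}(1)=0 .
\end{gather*}
The same boundary conditions hold for
\[
Q_e(s)=H_e(s)+s^{r+1}(1-s)^{r+1}B_e(s),
\]
where $B_e$ is any row of $k_e$ polynomials of degree less than $2r$.

\begin{lem}\label{lem:generic}
There are rational $B_e$ with arbitrarily small coefficients such that, for all edges $e,e'$ and all $s,s'\in\mathbb{C}\setminus\{0,1\}$, the following matrices have full column rank:
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item $[\,JQ_e(s)\ \ JQ_{e'}(s')\,]$, whenever $(e,s)\ne(e',s')$;
\item the matrix with rows $[\,Q_e^{(i)}(s)\ \ Q_e^{(i+1)}(s)\,]$, where $2k\le i\le r-2$.
\end{enumerate}
\end{lem}
\begin{pf}
Let $\mathcal{B}$ be the complex space of coefficients of all $B_e$. Fix $(e,s)\ne(e',s')$. By Hermite interpolation, the affine map from $\mathcal{B}$ to $(JQ_e(s),JQ_{e'}(s'))$ is onto. We may thus treat the entries of these two matrices as free variables.

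Choose three disjoint groups of $2k+1$ consecutive indices in $\{2k,\dots,r-1\}$. For either matrix in the statement, each group gives a maximal minor that involves only derivatives with orders in that group and is not identically zero. This is clear for (G1). For (G2) and a group starting at $i_0$, take the rows $i_0,\dots,i_0+2k_e-1$. They form a permutation matrix when $Q_e^{(i_0+2j-1)}(s)$ is the $j$-th unit row, for $j=1,\dots,k_e$, and the other derivatives vanish.

The three minors depend on disjoint sets of variables. Hence, for fixed $s,s'$, the rank drops on a set of codimension at least three in $\mathcal{B}$. As $(s,s')$ ranges over a set of dimension two, all exceptional coefficients lie in a proper algebraic subset of $\mathcal{B}$. Its complement contains rational points arbitrarily close to zero.
\end{pf}

Fix such $B_e$. By (G2), the polynomial $Q_ep$ has degree at least $2k$ for every $p\ne0$. Moreover, $JQ_e(s)$ is injective for all $s\in\mathbb{C}$, including $0$ and $1$. In $\mathbb{C}^3\times\mathbb{C}^r$, define
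\begin{align*}
\Phi_e(s,p)&=(\pi F_ep,\ JQ_e(s)p),\\
Z_0&=\{(\pi\zeta,\iota\zeta):\zeta\in\mathbb{C}^k\},\\
Z_\infty&=\{(0,X):X_i=0\text{ for all }i\ge k\},\\
W&=Z_0\cup Z_\infty\cup\textstyle\bigcup_e\Phi_e(\mathbb{C}\times\mathbb{C}^{k_e}).
\end{align*}
We have $Z_0\cap Z_\infty=\{0\}$, and $\Phi_e(s,p)\in Z_0$ for $s\in\{0,1\}$. For other $s$ and $p\ne0$, (G2) gives $\Phi_e(s,p)\notin Z_0\cup Z_\infty$. Inspecting each part of $W$, we also find
\begin{align}\label{eq:zero}
(\omega,0)\in W\ \Longrightarrow\ \omega=0 .
\end{align}

\begin{lem}\label{lem:closed}
If $|s_l|\to\infty$ and $\Phi_e(s_l,p_l)$ converges, then its limit lies in $Z_\infty$. The set $W$ is the zero set of finitely many rational forms.
\end{lem}
\begin{pf}
Choose a basis $Y_1,\dots,Y_{k_e}$ of the span of the entries of $Q_e$ with distinct degrees $d_j\ge2k$. Write $Q_ep_l=\sum_j\beta_{lj}Y_j$. Then
\[
s_l^iQ_e^{(i)}(s_l)p_l=\sum_j\frac{s_l^iY_j^{(i)}(s_l)}{Y_j(s_l)}\,\beta_{lj}Y_j(s_l).
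\]
The fraction tends to $d_j(d_j-1)\cdots(d_j-i+1)$. For $0\le i<k_e$, these limits form a matrix that is row equivalent to an invertible Vandermonde matrix. Since $JQ_e(s_l)p_l$ is bounded, we obtain $\beta_{lj}Y_j(s_l)=O(|s_l|^{k-1})$. It follows that $p_l\to0$, and that $Q_e^{(i)}(s_l)p_l\to0$ for $i\ge k$. This proves the first claim.

If instead $s_l$ and $\Phi_e(s_l,p_l)$ both converge, then so does $p_l$, by the injectivity of $JQ_e$ at the limit of $s_l$. Thus $W$ is closed. It is also constructible, hence algebraic, and it is a cone. Its ideal is therefore generated by finitely many forms. These can be taken rational, because vanishing on $W$ is a rational linear condition on the coefficients of a form.
\end{pf}

The next lemma shows that bounded signals confined to $W$ must follow the automaton.

\begin{lem}\label{lem:rigid}
Let $\omega\in\mathbb{C}^3$ and $y\in C^{r-1}([0,\infty),\mathbb{C})$. Suppose that $Jy$ is bounded, Lipschitz and nowhere zero, and that $(\omega,Jy(t))\in W$ for all $t$. Then either $\omega=0$ and $y$ is constant, or there are $t_0\ge0$ and a complex run with label $\omega$ such that
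\begin{align}\label{eq:arcs}
y(t_0+j+s)=Q_{e_j}(s)p_j,\qquad s\in[0,1],\ j\ge0 .
\end{align}
\end{lem}
\begin{pf}
Let $\Omega$ be the open set of $t>0$ for which $(\omega,Jy(t))\notin Z_0\cup Z_\infty$. For $t\in\Omega$, we have $(\omega,Jy(t))=\Phi_e(s,p)$ with $s\notin\{0,1\}$ and $p\ne0$. The triple $(e,s,p)$ is unique by (G1) and the injectivity of $JQ_e(s)$.

This triple depends continuously on $t$. Indeed, if $t_l\to t\in\Omega$, then $s_l$ is bounded by Lemma~\ref{lem:closed}. So $p_l$ is bounded, and every limit point of $(e_l,s_l,p_l)$ equals $(e,s,p)$ by uniqueness. By (G2), the derivative of $\Phi_e$ at $(s,p)$ is injective. Hence $\Phi_e$ has a smooth local left inverse, and $(s,p)$ is locally Lipschitz in $t$.

Differentiating $y^{(i)}=Q_e^{(i)}(s)p$ for $i\le r-2$ gives, almost everywhere,
\[
Q_e^{(i)}(s)\dot p+Q_e^{(i+1)}(s)(\dot s-1)p=0 .
\]
By (G2), $\dot p=0$ and $\dot s=1$. On each component of $\Omega$, the function $y$ is thus a nonconstant polynomial, so the component is bounded. At a positive endpoint of the component, the curve $(\omega,Jy)$ meets $Z_0\cup Z_\infty$. This forces $s\in\{0,1\}$, so the curve is then in $Z_0$. Apart from a possible component starting at $0$, every component therefore has length one, with $s$ running from $0$ to $1$.

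Suppose that a component $I$ of $(0,\infty)\setminus\Omega$ is not a single point. The curve avoids the origin, so on $I$ it stays in $Z_0$ or stays in $Z_\infty$. In the first case $y=0$ on $I$, which contradicts $Jy\ne0$. In the second case $I$ has no finite positive endpoint, as this would be an endpoint of a component of $\Omega$. Then $I=(0,\infty)$, $\omega=0$, and $y$ is a bounded polynomial, hence constant.

If there is no such $I$, consecutive components of $\Omega$ share their endpoints. This gives \eqref{eq:arcs}, and the continuity of $Jy$ gives $G_{e_j}p_j=F_{e_{j+1}}p_{j+1}$.
\end{pf}

\subsection{Construction of the two matrices}
In the next statement, it is essential that $\Gamma$ does not depend on the automaton.

\begin{prop}\label{prop:sim}
For every $k\ge3$ there is an integer $\Gamma(k)\ge1$ with the following property. For every linear automaton of dimension $k$, there are $n$ and a computable map from $(z,h)\in\mathbb{Q}^2$ to admissible $n\times n$ pairs such that:
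\begin{enumerate}[label=\alph*)]
\item if there is a run with label $(1,z,h)$ and size at most $1$, then some $1$-Lipschitz $\theta(\cdot)$ admits a lossless solution;
\item if some $\theta(\cdot)$ admits a lossless solution, there is a run with label $(1,z,h)$ and size at most $\Gamma(k)$.
\end{enumerate}
\end{prop}
\begin{pf}
\textit{The constants.} Consider the oscillator chain
\begin{equation}\label{eq:chain}
\begin{aligned}
\dot\xi_1&=\xi_2,\\
\dot\xi_i&=\xi_{i+1}-\xi_{i-1},\quad 1<i<r,\\
\dot\xi_r&=-\xi_{r-1}+u,
\end{aligned}
\end{equation}
with output $y=\xi_1$. Define $\varphi_0=1$, $\varphi_1(X)=X$ and $\varphi_{i+1}=X\varphi_i+\varphi_{i-1}$. Then \eqref{eq:chain} is equivalent to
\[
\xi_i=\varphi_{i-1}(\tfrac{d}{dt})y,\qquad u=\varphi_r(\tfrac{d}{dt})y .
\]
In particular, $Jy=L\xi$ for an invertible rational matrix $L$.

Since $r$ is even, $\varphi_r(0)=1$. Hence
\[
|Y|_*:=\max_{s\in[0,1]}\big|\varphi_r(\tfrac{d}{ds})Y(s)\big|
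\]
is a norm on the complex polynomials of degree at most $4r+1$. By equivalence of norms, there is an integer $c\ge1$, depending only on $k$, such that for these polynomials and $s\in[0,1]$,
\begin{align}\label{eq:lower}
\|JY(s)\|_\infty\le c|Y|_*,\qquad\|L^{-1}JY(s)\|\le c|Y|_* .
\end{align}
We take $c$ large enough that also
\[
|Y|_*\le c\max\{\|JY(0)\|_\infty,\|JY(1)\|_\infty\}
\]
whenever $\deg Y\le2r+1$ and $Y^{(r)}(0)=Y^{(r)}(1)=0$. Set $\Gamma(k)=5c^2$.

Now fix the automaton. Since each $F_e$ is injective, we can take the $B_e$ in Lemma~\ref{lem:generic} so small that, for all $e$ and $p$,
\begin{align}\label{eq:upper}
|Q_ep|_*\le2c\max\{\|F_ep\|_\infty,\|G_ep\|_\infty\}.
\end{align}

\textit{The matrices.} We supply the input of \eqref{eq:chain} from an energy reservoir $\eta$, and append a constant vector $\omega$ with three entries:
\begin{align}\label{eq:tank}
u=\frac{2\theta-1}{2c}\,\eta,\qquad\dot\eta=-\frac{2\theta-1}{2c}\,\xi_r,\qquad\dot\omega=0 .
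\end{align}
For $v=(\omega,\xi,\eta)$, equations \eqref{eq:chain} and \eqref{eq:tank} read $\dot v=S_\theta v$, with $S_{(1)},S_{(2)}$ rational and skew-symmetric. Impose the constraints
\begin{equation}\label{eq:constraints}
\begin{gathered}
(\omega,L\xi)\in W,\qquad\omega=\omega_1(1,z,h),\\
\eta^2+\xi^\top\xi=25c^4\omega_1^2 .
\end{gathered}
\end{equation}
By Lemma~\ref{lem:closed}, they are given by a fixed finite list of rational forms and by two linear forms depending on $(z,h)$. Let $A_{(1)},A_{(2)}$ be the pair from Lemma~\ref{lem:lift}. It is computable from $(z,h)$, and its size does not depend on $(z,h)$.

\textit{Proof of a).} Define $y$ by \eqref{eq:arcs} with $t_0=0$. The boundary conditions on $Q_e$ give $y\in C^r$. Let $\xi$ and $u$ be the corresponding state and input of \eqref{eq:chain}. By \eqref{eq:upper} and \eqref{eq:lower}, $|u|\le2c$ and $\|\xi\|\le2c^2$. Put $\omega=(1,z,h)$ and
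\[
\eta=\sqrt{25c^4-\|\xi\|^2}\ge4c^2,\qquad 2\theta-1=\frac{2cu}{\eta}\in[-1,1].
\]
Then $\dot\eta=-u\xi_r/\eta$, so \eqref{eq:tank} and \eqref{eq:constraints} hold. Lemma~\ref{lem:lift} gives a lossless solution.

The input $u$ is continuous, and its pieces are polynomials of bounded degree that are bounded by $2c$ on unit intervals. Also $\eta$ is bounded below and has bounded derivative. Thus $\theta$ has an integer Lipschitz constant $\nu\ge1$ depending only on $k$. We divide both matrices by $\nu$, which only rescales time and makes $\theta$ $1$-Lipschitz. This rescaling has no effect on the remaining claims, so we ignore it below.

\textit{Proof of b).} Lemma~\ref{lem:lift} gives a nonzero complex solution $v$ of \eqref{eq:chain}, \eqref{eq:tank} and \eqref{eq:constraints}. Its norm is constant, so $Jy=L\xi$ is bounded and Lipschitz. If $\xi(t)=0$ for some $t$, then $\omega=0$ by \eqref{eq:zero} and $\eta(t)=0$ by \eqref{eq:constraints}, which is impossible. Hence Lemma~\ref{lem:rigid} applies.

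In both of its cases, after some time $y$ consists of nonzero polynomials $Y$ of degree at most $4r+1$ on consecutive unit intervals. From \eqref{eq:constraints} we have $|\eta|\le5c^2|\omega_1|+\|\xi\|$, and from \eqref{eq:tank} we have $|u|\le|\eta|/(2c)$ almost everywhere. Using \eqref{eq:lower}, each piece satisfies
\[
|Y|_*\le\frac{5c^2|\omega_1|+c|Y|_*}{2c},\quad\text{that is,}\quad|Y|_*\le5c|\omega_1| .
\]
Therefore $\omega_1\ne0$, which excludes the first case of Lemma~\ref{lem:rigid}. We obtain a complex run $(\zeta_j)$ with label $\omega$, and \eqref{eq:lower} gives $\|\zeta_j\|_\infty\le5c^2|\omega_1|$. As the edges are real and linear, $\operatorname{Re}(\zeta_j/\omega_1)$ is the required run.

\textit{Admissibility.} Condition 2) holds by Lemma~\ref{lem:lift}. Suppose that some $A_\theta$ is not Hurwitz. It then has an eigenvalue on the imaginary axis, and so a nonzero periodic or constant solution. This solution is lossless, since its norm cannot increase. Apply the proof of b) to this constant $\theta$. The resulting $y$ is analytic and bounded on $[0,\infty)$, yet by \eqref{eq:arcs} it equals a nonconstant polynomial on an interval. This contradiction proves condition 1).
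\end{pf}

We can now prove Theorem~\ref{thm:main}.

\begin{pf}
Take $\Gamma=\Gamma(8)$ from Proposition~\ref{prop:sim}, and the automaton of Proposition~\ref{prop:machine} for this $\Gamma$. This fixes $n$. Composing the two computable maps assigns an admissible $n\times n$ pair to each Turing machine $\mathcal{M}$.

If $\mathcal{M}$ is immortal, the two statements a) give a lossless solution for a $1$-Lipschitz signal. If $\mathcal{M}$ is not immortal, the two statements b) exclude lossless solutions for all measurable signals, and the pair is stable by Lemma~\ref{lem:lossless}. For each of the three classes of signals, the pair is thus stable exactly when $\mathcal{M}$ is not immortal. Lemma~\ref{lem:hooper} completes the proof.
\end{pf}

\section{Application to Lyapunov Functions and Primal-Dual Flows}\label{sec:app}
Throughout this section, $n$ is the integer of Theorem~\ref{thm:main}.

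\subsection{A priori bounds}
A pair is stable if and only if some positive definite form has a negative definite derivative along both vertices (\cite{molchanov1989,mason2006}). Theorem~\ref{thm:main} therefore says that the existence of a strict common polynomial Lyapunov function is undecidable, even when a non-strict quadratic one is given. It also rules out bounds that are only required to hold for stable pairs.

\begin{cor}\label{cor:bounds}
No computable function $\beta$ from admissible $n\times n$ pairs to positive integers has either of the following properties:
\begin{enumerate}[label=\alph*)]
\item every stable admissible pair has a strict common Lyapunov form of degree at most $\beta$;
\item for every stable admissible pair, all solutions satisfy $\|x(\beta)\|\le\frac12\|x(0)\|$.
\end{enumerate}
\end{cor}
\begin{pf}
The existence of a strict common Lyapunov form of bounded degree is a first-order statement over the reals, which is decidable by Tarski's theorem. So a) would make stability decidable.

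Under b), the supremum of the norms of the transition matrices over $[0,\beta]$ is at most $1/2$ for stable pairs. For the other pairs it equals $1$, by Lemma~\ref{lem:lossless}. This supremum can be computed to any accuracy. Indeed, replace $\theta$ by its averages on a grid of step $\varepsilon=1/l$, rounded to multiples of $\varepsilon$. Each step of the transition matrix changes by $O(\varepsilon^2)$ with a computable constant, and only finitely many signals remain. Again stability would be decidable.
\end{pf}

\subsection{Switched primal-dual gradient flow}
For $D\succeq0$ and $T_\theta=\theta T_{(1)}+(1-\theta)T_{(2)}$, consider the convex-concave function
\[
\tfrac12x^\top Dx+x^\top T_\theta\lambda-\tfrac12\lambda^\top D\lambda .
\]
Its primal-dual gradient flow is
\begin{align}\label{eq:pd}
\begin{bmatrix}\dot x\\ \dot\lambda\end{bmatrix}
=\begin{bmatrix}-D&-T_{\theta(t)}\\ T_{\theta(t)}^\top&-D\end{bmatrix}
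\begin{bmatrix}x\\ \lambda\end{bmatrix}.
\end{align}

\begin{cor}
The stability of \eqref{eq:pd} is undecidable for rational $n\times n$ data, even if the flow converges exponentially for every constant $\theta$.
\end{cor}
\begin{pf}
Write an admissible pair as $A_\theta=-T_\theta-D$, with $T_\theta$ skew-symmetric and $D\succeq0$. In \eqref{eq:pd}, $x+\lambda$ evolves by $A_\theta$ and $x-\lambda$ by $A_\theta^\top$. On any interval, the transition matrix of $A_\theta^\top$ is the transpose of that of $A_\theta$ for the time-reversed signal. Hence \eqref{eq:pd} is stable if and only if \eqref{eq:lpv} is.
\end{pf}

\subsection{Discussion}
If a pair is admissible, then $(A_{(1)}-\varepsilon I,A_{(2)})$ has a strict common Lyapunov matrix for every $\varepsilon>0$, by Theorem~1 of \cite{li2026}. Strictness at one vertex thus separates a class in which every pair is stable from a class in which stability is undecidable. Any terminating sufficient test must miss some stable admissible pairs, whether it uses spectra, linear matrix inequalities or integral quadratic constraints. Exact criteria for particular algorithms have to use more structure than Hurwitz matrices and a non-increasing energy.

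The theorem has limits. Our dimension $n$ is very large, and we have not tried to reduce it. The unstable pairs constructed here are marginal, so the result does not prevent the approximation of the decay rate. The difference $A_{(1)}-A_{(2)}$ has large rank, so the Lur'e problem with one scalar nonlinearity is not covered. Nor do we settle whether one can decide that the joint spectral radius of a finite set is less than one. For Euclidean contractions, that question is decidable by the bound on product lengths in \cite{lagarias1995}, so the discrete-time analogue of Theorem~\ref{thm:main} is false.

\section{Example}\label{sec:example}
The matrices of Theorem~\ref{thm:main} are too large to display. A pair of size seven already shows how linear damping imposes a nonlinear equation, and how the range of $\theta$ imposes an inequality.

Let $\xi=(w,c_1,s_1,c_2,s_2)^\top$, and let $S$ be the skew-symmetric matrix of the system $\dot w=0$, $\dot c_j=-js_j$, $\dot s_j=jc_j$. For a rational $\kappa>0$, put $\vartheta=\kappa(2\theta-1)$ and
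\[
C_\theta\xi=\begin{bmatrix}c_1-\vartheta w\\ w+c_2-2\vartheta c_1\end{bmatrix},\qquad
A_\theta=\begin{bmatrix}S&-C_\theta^\top\\ C_\theta&-I_2\end{bmatrix}.
\]
Condition 2) holds. Lossless solutions correspond to nonzero solutions of $\dot\xi=S\xi$ with $C_\theta\xi=0$ almost everywhere.

If $w=0$, the constraints give $c_1=c_2=0$ for all time, and so $\xi=0$. We may therefore take $w=1$. The constraints become
\[
\vartheta=c_1,\qquad 1+c_2=2c_1^2 .
\]
Averaging the second equation over a period shows that the sinusoid $c_1$ has amplitude one. Thus $\vartheta$ cannot be constant, and every $A_\theta$ is Hurwitz. A lossless solution also requires $\kappa\ge1$. In that case one is given by $\vartheta=c_1=\cos t$ and $c_2=\cos2t$. The pair is admissible for every $\kappa$, and it is stable exactly when $\kappa<1$.

\section{Conclusion}\label{sec:conclusion}
Exponential stability under arbitrary switching is undecidable for continuous-time linear systems. Two Hurwitz matrices of a fixed size with a non-strict common Lyapunov matrix suffice, and neither the degree of a Lyapunov function nor the settling time has a computable bound. It remains to find the smallest dimension in which this occurs, and to determine whether it occurs for pairs whose difference has rank one.

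\end{document}
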